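# Online F-Measure Optimization as a Stochastic Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The online F-measure optimizer OFO thresholds the posterior at half of its own running F-score. We identify it as the scalar case of a stochastic Newton method with one time scale and no step size. We prove that this method converges from every initialization for bounded systems of Bellman type, that is, maxima of affine maps whose mean slopes have nonnegative inverses. The data need only satisfy a law of large numbers. With martingale noise the rate is $n^{-1/2}$. If the action set is also finite and the optimal action unique, the limit law is that of an oracle who knows the optimal policy. This covers tabular discounted Zap Q-learning without separation of time scales. Convexity cannot be dropped: we construct an order-preserving contraction on which the method fails.

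For i.i.d. data we also give finite-time bounds. For normalized linear-fractional metrics, the bound is linear in the posterior estimation error. For the F-measure, we analyze a one-line modification of OFO that is given a bound $R$ on the log-loss regret of its posterior estimates. Its shortfall is $O(\sqrt{F^*(R+\log n)/N})$ with high probability, where $F^*$ is the optimal score and $N$ the number of positives. For finite posterior classes with small prior and $F^*\le 1/2$, this is minimax optimal apart from the $\log n$ term.

## 1 Introduction

The F-measure scores a whole sequence of binary predictions by one ratio:

$$F_{(t)}=\frac{2a_t}{b_t},\qquad a_t=\sum_{i\le t}y_i\widehat y_i,\qquad b_t=\sum_{i\le t}(y_i+\widehat y_i). \tag{1}$$

Busa-Fekete, Szörényi, Dembczyński and Hüllermeier [1] proposed to predict a positive whenever the estimated posterior reaches $\tau_t=a_t/b_t$. They proved that this rule, OFO, is consistent. They left open its rate, its extension to other ratios, and the effect of biased posteriors. They also remarked that its implicit step size $1/b_t$ appears to tune itself.

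Our starting point is that remark. When $b_t/t$ converges to the slope of the equation defining the optimal threshold, $1/b_t$ is the Newton gain. In fact, OFO adds up the linearizations of all past rounds, never revises them, and solves the resulting linear equation. This recipe makes sense in any dimension. Its risk is that the slope estimate moves no faster than the iterate and is always out of date. Zap Q-learning [2], a stochastic Newton method for control, is analyzed with a second time scale that removes this lag.

We show when the lag is harmless and what it costs.

- For bounded systems of Bellman type, one time scale gives global convergence. Under the additional conditions in the abstract, it also gives the oracle limit law (Theorem 3).
- Without convexity, it can fail even for a noise-free contraction (Theorem 6).
- For a normalized ratio and i.i.d. data, the method has an approximately conserved quantity. This gives a finite-time bound addressing all three questions of [1] (Theorem 7).
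- For the F-measure, a variant that knows the horizon and a log-loss regret bound has a guarantee governed by the number of positives. We give a nearly matching lower bound (Theorems 8 and 9).

All proofs are in the supplementary material.

## 2 Formal Setting

Let $\mathcal U$ be a compact metric space of actions. Let $\alpha(x,y,u)\in\mathbb R^d$ and $\beta(x,y,u)\in\mathbb R^{d\times d}$ be bounded. Round $t$ has three steps:

1. an instance $x_t$ arrives;
2. the learner chooses $u_t\in\mathcal U$;
3. a label $y_t$ is drawn from a fixed conditional law given $x_t$, and the learner receives $\alpha_t=\alpha(x_t,y_t,u_t)$ and $\beta_t=\beta(x_t,y_t,u_t)$.

The history after round $t$ is $\mathcal F_t$. The means over the label, $\bar\alpha(x,u)$ and $\bar\beta(x,u)$, are assumed continuous in $u$. All functions of $x$ below are assumed measurable. Inequalities hold entrywise, and $\|\cdot\|$ is the maximum norm or the operator norm it induces. Put

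$$q(\theta,x,u)=\bar\alpha(x,u)-\bar\beta(x,u)\theta .$$

We call the system *of Bellman type* if the following conditions hold.

**(A1)** For all $\theta$ and $x$, some action maximizes all coordinates of $q(\theta,x,\cdot)$ at once. The maximum is denoted by $H(\theta,x)$.

**(A2)** There is a distribution $\mu$ such that $t^{-1}\sum_{i\le t}\varphi(x_i)\to\int\varphi\,d\mu$ almost surely, for each bounded measurable $\varphi$.

**(A3)** For a policy $f:\mathcal X\to\mathcal U$, let $(a(f),b(f))=\int(\bar\alpha,\bar\beta)(x,f(x))\,d\mu$. Let $\mathcal K$ be the closed convex hull of these pairs. For every $(a,b)\in\mathcal K$, the matrix $b$ is invertible and $b^{-1}\ge0$.

The task is to solve $h(\theta)=0$, where $h(\theta)=\int H(\theta,x)\,d\mu(x)$.

*Ratios.* For $d=1$, (A1) is automatic, and (A3) says that the mean denominator is bounded away from zero. This includes linear-fractional metrics of binary, multi-class and multi-label confusion matrices.

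For the F-measure, take $\mathcal U=\{0,1\}$, $\alpha=yu$ and $\beta=y+u$. Write $\eta(x)=\mathbf P(y=1\mid x)$ and assume $\pi_1=\int\eta\,d\mu>0$. Then

$$h(\tau)=\int(\eta-\tau)_+\,d\mu-\tau\pi_1 . \tag{2}$$

Its root $\tau^*$ is the optimal threshold, and the optimal F-score is $F^*=2\tau^*$ [3].

*Q-learning.* Consider a finite Markov decision process with bounded rewards and discount $\lambda\in[0,1)$. Suppose that a fixed behavior policy makes the chain on all state–action pairs irreducible. An instance is a transition $x=(s,j,s')$, the label is its reward, and $u$ is the action at $s'$ used in the update. With unit vectors $e_{s,j}$, take

$$\alpha=y\,e_{s,j},\qquad \beta=e_{s,j}(e_{s,j}-\lambda e_{s',u})^\top. \tag{3}$$

Only one coordinate of $q$ can be nonzero, so (A1) holds. The ergodic theorem gives (A2). Each $b$ has the form $D(I-\lambda P)$ with $D$ positive diagonal and $P$ stochastic, which gives (A3). The root is the optimal Q-function.

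## 3 The Problem on a Population Level

Let $\Theta=\{b^{-1}a:(a,b)\in\mathcal K\}$ be the compact set of policy values. The following is the classical link between policy improvement and Newton's method [4].

**Proposition 1.** *For a system of Bellman type, $h\ge0$ on $\Theta$. Moreover, $h$ has a unique root $\theta^*$, which is the greatest element of $\Theta$.*

*Proof.* Every $(a,b)\in\mathcal K$ satisfies $a-b\theta\le h(\theta)$, with equality for a policy that is greedy at $\theta$. This gives the first claim. It also shows that any root lies in $\Theta$ and dominates every $b^{-1}a$.

For existence, let $\theta$ maximize the coordinate sum over $\Theta$, and let $(a,b)$ be greedy at $\theta$. Then $b^{-1}a=\theta+b^{-1}h(\theta)\ge\theta$. Maximality forces $h(\theta)=0$. ∎

**Remark 2.** For $d=1$, consider

$$\Phi(a,b)=b\,h(a/b)=\max_{(a',b')\in\mathcal K}(a'b-b'a).$$

Where the gradient exists, it is $(-b',a')$ for the greedy pair $(a',b')$. This is orthogonal to the mean increment $(a',b')$ of the counters. Thus $b_th(a_t/b_t)$ has no first-order drift, even far from the optimum. Appendix C turns this observation into an inequality that needs no smoothness.

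## 4 Algorithmic Solution

**Algorithm 1 (running Newton rule).** Start with any $a_0,b_0$. For $t=1,2,\dots$:

1. Set $\theta_{t-1}=b_{t-1}^{-1}a_{t-1}$. If $b_{t-1}$ is singular, use any value.
2. Observe $x_t$ and choose $u_t$ to maximize $q(\theta_{t-1},x_t,\cdot)$, or an estimate of it.
3. Set $a_t=a_{t-1}+\alpha_t$ and $b_t=b_{t-1}+\beta_t$.

For the F-measure with $a_0=b_0=0$, this is OFO. For a general ratio with zero initial counters, $\theta_t$ is the score achieved so far. When $b_{t-1}$ and $b_t$ are invertible,

$$\theta_t=\theta_{t-1}+\frac1t\Big(\frac{b_t}{t}\Big)^{-1}(\alpha_t-\beta_t\theta_{t-1}). \tag{4}$$

This is a stochastic Newton–Raphson step in which both the iterate and the slope estimate have gain $1/t$.

We measure the inaccuracy of step 2 by

$$\varepsilon_t=\|H(\theta_{t-1},x_t)-q(\theta_{t-1},x_t,u_t)\|.$$

In Q-learning, $\varepsilon_t=0$. In OFO with posterior estimates $g_t$, we have $\varepsilon_t\le|g_{t-1}(x_t)-\eta(x_t)|$.

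OFO has a weakness under severe imbalance. Started at $\tau_0=0$, it predicts positive until the first positive label, which costs about $1/\pi_1$ false positives. If $\pi_1\to0$ with $n\pi_1$ fixed, its score tends to zero even when $F^*=1$. We therefore also study a variant.

**Algorithm 2 (OFO$^+$).** Given $L>0$, keep the counters (1) and predict $\widehat y_t=[\![g_{t-1}(x_t)\ge\tau_{t-1}]\!]$, where

$$\tau_t=\frac{(\sqrt{a_t}+20L)^2}{b_t} \tag{5}$$

and $\tau_t=\infty$ while $b_t=0$.

## 5 Consistency and Rates of Convergence

We begin with the result for systems.

**Theorem 3.** *Run Algorithm 1 on a system of Bellman type, from any initialization.*

*(i) If $t^{-1}\sum_{i\le t}\varepsilon_i\to0$ almost surely, then $\theta_t\to\theta^*$ almost surely.*

*(ii) Suppose that $\mathbf E[H(\theta^*,x_t)\mid\mathcal F_{t-1}]=0$ for all $t$ and that $\sum_{t\le n}\mathbf E\varepsilon_t=o(\sqrt n)$. Then $\theta_n-\theta^*=O_P(n^{-1/2})$.*

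*(iii) Suppose in addition that $\mathcal U$ is finite and that the greedy action $f^*(x)$ at $\theta^*$ is unique for $\mu$-almost every $x$. Then*

$$\sqrt n(\theta_n-\theta^*)\Rightarrow\mathcal N\big(0,\ b(f^*)^{-1}\Sigma\, b(f^*)^{-\top}\big),$$

*where $\Sigma$ is the covariance of $\alpha-\beta\theta^*$ when $x\sim\mu$ and $u=f^*(x)$.*

The law in (iii) is the one obtained by playing $f^*$ from the first round. The martingale condition in (ii) holds for i.i.d. instances and for (3). No projection or boundedness assumption on the iterates is needed.

The proof in Appendix A has three parts.

- Whatever the learner does, its averaged counters approach $\mathcal K$. Hence every limit point satisfies $h\ge0$.
- At such a point, the update direction $b^{-1}h$ is nonnegative even if $b$ is out of date. This forces convergence.
- Near $\theta^*$, an old linearization contributes an error of smaller order than its distance from $\theta^*$. These errors sum to $o_P(\sqrt n)$.

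**Corollary 4.** *For i.i.d. data with $\pi_1>0$, OFO satisfies $F_{(t)}\to F^*$ almost surely if $t^{-1}\sum_{i<t}\int|g_i-\eta|\,d\mu\to0$ almost surely. If $\mu(\eta=\tau^*)=0$ and $\sum_{t\le n}\mathbf E\varepsilon_t=o(\sqrt n)$, then*

$$\sqrt n\,(F_{(n)}-F^*)\Rightarrow\mathcal N\Big(0,\ \frac{F^*(1-F^*)(2-F^*)}{\pi_1+\mu(\eta>\tau^*)}\Big).$$

If $\eta(x)$ has a bounded density, then $\mathbf E\varepsilon_t=O(\mathbf E\sup_x|g_{t-1}-\eta|^2)$. A uniform error of $o(t^{-1/4})$ in root mean square is then sufficient.

**Corollary 5.** *In the Q-learning setting (3), recursion (4) converges almost surely to the optimal Q-function, with error $O_P(n^{-1/2})$. Any update may be used while $b_t$ is singular. If the optimal policy is unique, the limit law is that of Theorem 3(iii).*

This recursion is tabular Zap Q-learning with equal gains. The covariance is the one identified as optimal in [2].

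Condition (A1) makes each coordinate of $h$ convex. One might expect contraction and nonnegative inverses to suffice without it. To test this, apply the method without noise to $h(\theta)=T(\theta)-\theta$, using the exact linearizations

$$\beta_t=I-DT(\theta_{t-1}),\qquad \alpha_t=T(\theta_{t-1})-DT(\theta_{t-1})\theta_{t-1}. \tag{6}$$

**Theorem 6.** *In each of the following classes there is a map $T$, and there are initial counters, for which the iterates defined by (6) stay bounded away from the unique fixed point:*

*(i) smooth Euclidean contractions of $\mathbb R^2$;*

*(ii) order-preserving maximum-norm contractions of $\mathbb R^{24}$ that are smooth near the iterates.*

*In (ii), every $b_t$ is a positive multiple of $I-Q_t$, where $Q_t\ge0$ has row sums $0.99$. In particular, $b_t^{-1}\ge0$.*

We next turn to finite horizons.

**Theorem 7.** *Let $d=1$, let the instances be i.i.d., and assume $0\le\alpha\le\beta\le1$ and $b(f)\ge\gamma>0$ for all $f$. Start Algorithm 1 at $a_0=b_0=0$, with $\theta_t=0$ while $b_t=0$. Suppose that $u_t=f_t(x_t)$ for a policy $f_t$ determined by the past. With $\bar\varepsilon_n=n^{-1}\sum_{t\le n}\mathbf E\varepsilon_t$,*

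$$\mathbf E|\theta_n-\theta^*|\le\frac{28}{\gamma^{3/2}\sqrt n}+\frac{6\,\bar\varepsilon_n}{\gamma^2}.$$

*The same bound holds for the expected population regret of the uniform mixture of $f_1,\dots,f_n$.*

The algorithm does not know $\gamma$, and $\bar\varepsilon_n$ need not vanish, so biased posteriors are covered. For OFO, halve $\alpha$ and $\beta$ and take $\gamma=\pi_1/2$.

The second term is sharp for Algorithm 1, up to a constant. Take two actions with $(\alpha,\beta)=(\gamma,\gamma)$ and $(0,1)$. Play the second for the first $m\le\gamma n$ rounds, and play greedily afterwards. Then $\bar\varepsilon_n=\gamma m/n$ and

$$\theta^*-\theta_n=\frac{m}{m+\gamma(n-m)}\ge\frac{\bar\varepsilon_n}{2\gamma^2}.$$

For the F-measure, OFO$^+$ avoids this amplification of early errors. Let $\ell$ denote the logarithmic loss.

**Theorem 8.** *Let the data be i.i.d. with $\pi_1>0$, and fix $n$ and $\delta\in(0,1)$. Suppose that, for a known $R\ge0$, almost surely*

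$$\sum_{t\le n}\big[\ell(g_{t-1}(x_t),y_t)-\ell(\eta(x_t),y_t)\big]\le R.$$

*Put $\Lambda=R+\ln(2n/\delta)$ and run OFO$^+$ with $L=4\sqrt\Lambda$. With probability at least $1-\delta$, for all $t\le n$ with $b_t>0$,*

$$F^*-F_{(t)}\le250\sqrt{F^*\Lambda/b_t}\,.$$

The counter $b_t$ is at least the number of positives. The bound is therefore of order $\sqrt{F^*\Lambda/(n\pi_1)}$ once that number concentrates. It needs no margin condition and no knowledge of $\pi_1$ or $F^*$.

If $\eta$ lies in a known finite class $\mathcal G$, the uniform Bayesian mixture gives $R=\ln|\mathcal G|$. The next theorem shows that the resulting dependence on $F^*$, $\ln|\mathcal G|$ and $n\pi_1$ cannot be improved.

**Theorem 9.** *There is an absolute constant $m_0$ with the following property. Let $F\le1/2$ and $0<\pi\le F/8$, and let $m$ be an integer with $m_0\le m\le n\pi F$. There are a marginal $\mu$ and $2^m$ posteriors, all with $\pi_1=\pi$ and $F^*=F$, such that every online algorithm satisfies, for at least one of them,*

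$$\mathbf P\Big(F^*-F_{(n)}\ge\frac1{192}\sqrt{\frac{Fm}{n\pi}}\Big)\ge\frac18 .$$

## 6 Discussion

*Online optimization of complex metrics:* Zhang et al. [5] obtain a rate $\widetilde O(n^{-1/2})$ for the F-measure threshold by replacing OFO with a stochastic gradient method. Kotłowski et al. [6] generalize OFO, with guarantees for concave metrics.

For linear-fractional metrics, the closest result is the SOLO algorithm of Kotłowski, Wydmuch and Dembczyński [7]. It uses a step size that depends on $\gamma$. Its bounds have leading terms $\gamma^{-2}n^{-1/2}+\gamma^{-3/2}\sqrt{\mathrm{Err}}$, where Err is the average $L_1$ error of the posteriors. That paper treats the running-score rule as a heuristic for this class.

Theorem 7 gives that rule a guarantee with a better power of $\gamma$ in the sampling term and a linear dependence on Err. With $\mathrm{Err}\asymp n^{-1/2}$, the resulting rate is $n^{-1/2}$ rather than $n^{-1/4}$. The criteria are not identical: [7] bounds the population regret of the last rule, and its online benchmark knows the instances in advance. Running ratios also occur in renewal optimization, where Neely proves convergence [8] and later obtains rates for a Robbins–Monro scheme [9].

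*Stochastic Newton methods:* Estimated matrix gains go back at least to Ruppert [10]. Devraj and Meyn [2] analyze Zap Q-learning with the matrix updated on a faster time scale. The equal-gain recursion (4) is itself known [2, 11]. We are not aware of an earlier global convergence proof for it in Q-learning, or of a counterexample for contractions. Yu and Bertsekas [12] study related least-squares methods for optimal stopping that limit the revision of past decisions.

*Origins of the proof ideas:* Proving $h\ge0$ asymptotically and then using monotonicity follows Tsitsiklis's analysis of optimistic policy iteration [13]. The local step is a form of semismoothness [14]. Luedtke and van der Laan [15] use martingale limits for online estimates of an optimal value. The quantity in Remark 2 is the unnormalized duality gap of fictitious play in the game with payoff $a'b-b'a$, whose conservation in continuous time is classical [16]. Using log loss to obtain bounds that scale with the optimal value follows Foster and Krishnamurthy [17].

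## 7 Conclusion and Future Work

The self-tuning of OFO is an instance of a general fact. For bounded systems of Bellman type, the sum of unrevised linearizations converges to the right equation, and in the regular case it loses nothing to first order. For general contractions this is false.

We have no finite-time bound for $d>1$, and (A3) generally fails under function approximation. Theorem 8 needs a known regret bound against the true posterior, and its constants are not tuned for practice. It would be useful to adapt to an unknown $R$.

# Supplementary Material

We use three standard facts (see [18]). Let $M_n=\sum_{t\le n}m_t$ be a martingale with uniformly bounded increments.

- Almost surely, $M_n/n\to0$.
- If $n^{-1}\sum_{t\le n} m_tm_t^\top$ converges in probability to a constant matrix $\Sigma$, then $M_n/\sqrt n\Rightarrow\mathcal N(0,\Sigma)$.
- A nonnegative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$ (Ville's inequality).

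## A Proof of Theorem 3 and its corollaries

**Stability.** Let $l$ be a linear functional on pairs $(a,b)$. By the martingale law of large numbers and (A2), almost surely

$$\limsup_t l(a_t/t,b_t/t)\le\int\max_u l\big(\bar\alpha(x,u),\bar\beta(x,u)\big)\,d\mu=\max_{\mathcal K}l .$$

Apply this to a countable dense set of functionals. All limit points of the bounded sequence $(a_t,b_t)/t$ then lie in $\mathcal K$.

By (A3), compactness and (4), there is a deterministic $C$ such that, for all sufficiently large $t$, the matrix $b_t$ is invertible and

$$\|t\,b_t^{-1}\|\le C,\qquad\|\theta_t\|\le C,\qquad\|\theta_t-\theta_{t-1}\|\le C/t. \tag{7}$$

All limit points of $\theta_t$ lie in $\Theta$.

**Part (i).** The function $H$ is Lipschitz in $\theta$, uniformly in $x$. Hence, almost surely, (A2) holds for all functions $H(\theta,\cdot)$ simultaneously.

Let $v(\theta)=\mathbf 1^\top\theta$. Choose a subsequence along which $v(\theta_t)$ tends to its limit inferior and $(a_t,b_t)/t\to(a,b)\in\mathcal K$. Put $\bar\theta=b^{-1}a$. Fix $\kappa\in(0,1/2)$ and let $s=\lfloor(1-\kappa)t\rfloor$. Since $a_s=b_s\theta_s$,

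$$b_t(\theta_t-\theta_s)=\sum_{i=s+1}^t(\alpha_i-\beta_i\theta_s).$$

By (7), all iterates in this window lie within $O(\kappa)+o(1)$ of $\bar\theta$. We make four replacements in the sum:

1. $(\alpha_i,\beta_i)$ by its mean over the label, at cost $o(t)$;
2. $\theta_s$ by $\theta_{i-1}$, at cost $O(\kappa^2t)+o(t)$;
3. $q(\theta_{i-1},x_i,u_i)$ by $H(\theta_{i-1},x_i)$, at cost $\sum_{i\le t}\varepsilon_i=o(t)$;
4. $\theta_{i-1}$ by $\bar\theta$, at cost $O(\kappa^2t)+o(t)$.

The sum is therefore $\kappa t\,h(\bar\theta)+O(\kappa^2t)+o(t)$, and

$$v(\theta_t)-v(\theta_s)=\kappa\,\mathbf 1^\top b^{-1}h(\bar\theta)+O(\kappa^2)+o(1).$$

By the choice of subsequence, the left side has limit superior at most zero. Dividing by $\kappa$ and letting $\kappa\downarrow0$ gives $\mathbf 1^\top b^{-1}h(\bar\theta)\le0$.

Proposition 1 and (A3) give $b^{-1}h(\bar\theta)\ge0$. Hence $h(\bar\theta)=0$, and $\liminf v(\theta_t)=v(\theta^*)$. Every limit point is at most $\theta^*$ entrywise, so every limit point equals $\theta^*$.

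**Part (ii).** Put $E_t=\sum_{i\le t}\varepsilon_i$. Since $\sum_k2^{-k}\mathbf E E_{2^k}<\infty$ and $E_t$ is nondecreasing, $E_t/t\to0$ almost surely. Thus (i) applies. Define

$$\Delta(x,u)=H(\theta^*,x)-q(\theta^*,x,u)\ge0,\qquad \Delta_t=\Delta(x_t,u_t),\qquad G_t=\sum_{i\le t}\|\Delta_i\|.$$

The vectors $m_t=\alpha_t-\beta_t\theta^*+\Delta_t$ are bounded martingale differences. Let $M_t$ be their sum and $c=a_0-b_0\theta^*$. For large $t$,

$$b_t(\theta_t-\theta^*)=c+M_t-\sum_{i\le t}\Delta_i. \tag{8}$$

We claim that $G_n=o_P(\sqrt n)$. Let

$$\psi_\kappa(x)=\max_{u:\|\Delta(x,u)\|\le\kappa}\ \min_{u':\Delta(x,u')=0}\|\bar\beta(x,u)-\bar\beta(x,u')\|.$$

By compactness and continuity, $\psi_\kappa(x)\downarrow0$ as $\kappa\downarrow0$. Bounded convergence gives $p_\kappa:=\int\psi_\kappa\,d\mu\to0$.

For any $u'$ with $\Delta(x_t,u')=0$, comparing $u'$ and $u_t$ at $\theta_{t-1}$ gives

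$$\|\Delta_t\|\le\varepsilon_t+\|\bar\beta(x_t,u_t)-\bar\beta(x_t,u')\|\,\|\theta_{t-1}-\theta^*\|.$$

If $\|\Delta_t\|>2\varepsilon_t$, then $\|\Delta_t\|$ is at most twice the second term. By (i), it is then at most $\kappa$ for large $t$. In either case, for large $t$,

$$\|\Delta_t\|\le2\varepsilon_t+2\psi_\kappa(x_t)\|\theta_{t-1}-\theta^*\|.$$

Combining this with (7) and (8) yields

$$\|\Delta_t\|\le2\varepsilon_t+\frac{C'\psi_\kappa(x_t)}{t}\big(\|c\|+\|M_{t-1}\|+G_{t-1}\big), \tag{9}$$

where $C'$ is deterministic and independent of $\kappa$.

Write $[Z]_n=\max_{1\le t\le n}\|Z_t\|/t^{1/4}$. Partial summation in (A2) gives

$$\sum_{i\le t}\psi_\kappa(x_i)\,i^{-3/4}\le(4p_\kappa+\kappa)\,t^{1/4}$$

for large $t$. Summing (9) therefore gives

$$[G]_n\le Y_\kappa+2[E]_n+r_\kappa\big([M]_n+[G]_n\big),\qquad r_\kappa=C'(4p_\kappa+\kappa),$$

where $Y_\kappa$ is almost surely finite and does not depend on $n$.

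Splitting into dyadic blocks gives $\mathbf E[E]_n=o(n^{1/4})$. With Doob's inequality it also gives $\mathbf E[M]_n=O(n^{1/4})$. For $r_\kappa\le1/2$ we conclude that

$$G_n/\sqrt n\le o_P(1)+2r_\kappa[M]_n/n^{1/4}.$$

Since $r_\kappa\to0$, the claim follows. By (7) and (8),

$$\theta_n-\theta^*=b_n^{-1}M_n+o_P(n^{-1/2}), \tag{10}$$

which proves (ii).

**Part (iii).** Let $\Delta_{\min}(x)=\min_{u\ne f^*(x)}\|\Delta(x,u)\|$, which is positive almost everywhere. For each $\kappa>0$, the number of rounds $t\le n$ with $u_t\ne f^*(x_t)$ is at most

$$\sum_{t\le n}[\![\Delta_{\min}(x_t)\le\kappa]\!]+G_n/\kappa .$$

This number is thus $o_P(n)$. By (A2) and the martingale law of large numbers, $b_n/n\to b(f^*)$ and $n^{-1}\sum m_tm_t^\top\to\Sigma$ in probability. The martingale central limit theorem and (10) finish the proof. ∎

**Corollary 4.** The first claim follows from $\varepsilon_t\le|g_{t-1}(x_t)-\eta(x_t)|$ and the martingale law of large numbers.

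For the second, write $b^*=\pi_1+\mu(\eta>\tau^*)$. Under $f^*$, a true positive has probability $\tau^*b^*$ and contributes $1-2\tau^*$ to $\alpha-\beta\tau^*$. A mistake has probability $(1-2\tau^*)b^*$ and contributes $-\tau^*$. Hence $\Sigma=b^*\tau^*(1-2\tau^*)(1-\tau^*)$, and $4\Sigma/(b^*)^2$ is the stated variance. ∎

**Corollary 5.** The eventual invertibility of $b_t$ does not depend on the actions chosen. From then on, (4) gives $b_t\theta_t=b_{t-1}\theta_{t-1}+\alpha_t$. The early updates thus only add an almost surely finite random vector to $a_0$, which does not affect the proof above. The martingale condition is the Bellman optimality equation. ∎

## B Proof of Theorem 6

**Part (i).** Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=(11+3i)/13$, so that $|\omega|^2=10/13$. Let $m$ be the convolution of $v\mapsto\max(v,0.9)$ with a smooth symmetric probability density supported on $[-0.05,0.05]$. Then $m(v)\ge\max(v,0.9)$ and $0\le m'\le1$, and $m(v)=v$ for $v\ge0.95$. Define

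$$T(z)=\omega z/m(|z|^2).$$

At $v=|z|^2$, the singular values of $DT$ are $|\omega|/m$ and $(|\omega|/m)\,|1-2vm'/m|$. Both are at most $|\omega|/0.9<0.98$. So $T$ is a contraction with fixed point $0$.

Near the unit circle, $T(z)=\omega/\bar z$. There, (6) gives $\alpha=2\omega/\bar z$, and $\beta$ is the map $\xi\mapsto\xi+(\omega/\bar z^2)\bar\xi$.

Give the initial counters weight $t_0$. Write $p$ for $a_t/(t+t_0)$, and write $b_t/(t+t_0)$ as $\xi\mapsto\xi+c\bar\xi$. The algorithm is then exactly the Euler scheme, with steps $1/(t+t_0)$, for

$$\dot p=2\omega/\bar z-p,\qquad\dot c=\omega/\bar z^2-c,\qquad\text{where } z+c\bar z=p .$$

Differentiating the constraint gives $\dot z+c\,\dot{\bar z}=\omega/\bar z-z$. In the rotation-invariant variables $s=|z|^{-2}$, $k=c\bar z/z$ and $w=\dot z/z$, the system becomes

$$\dot s=-2s\,\mathrm{Re}\,w,\qquad\dot k=\omega s-k-2ik\,\mathrm{Im}\,w,\qquad w+k\bar w=\omega s-1. \tag{11}$$

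The last equation determines $w$ smoothly when $|k|<1$. Substitution shows that $s=1$, $k=(7-4i)/13$ is an equilibrium, with $w=i/2$.

For perturbations $s_1$ of $s$ and $k_1+ik_2$ of $k$, the last equation gives

$$\mathrm{Re}\,\delta w=\tfrac34s_1+\tfrac14k_1-\tfrac38k_2,\qquad \mathrm{Im}\,\delta w=s_1+\tfrac54k_1-\tfrac14k_2 .$$

The Jacobian of (11) at the equilibrium is therefore

$$\begin{pmatrix}-3/2&-1/2&3/4\\ 3/13&-23/13&15/13\\ -11/13&-61/26&-19/26\end{pmatrix}.$$

Its characteristic polynomial is $\lambda^3+4\lambda^2+\frac{17}2\lambda+\frac{57}8$. The coefficients are positive and $4\cdot\frac{17}2>\frac{57}8$. By the Routh–Hurwitz criterion, all eigenvalues have negative real part.

Consequently, there is a positive definite quadratic form $V$ in the displacement of $(s,k)$ such that $\dot V\le0$ near the equilibrium. The map $(p,c)\mapsto(s,k)$ is smooth near the compact circle of states corresponding to that equilibrium. Taylor's formula gives

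$$V_t\le V_{t-1}+C(t+t_0)^{-2}$$

as long as $V_{t-1}$ is below a fixed small level.

Start from $z_0=1$, $c_0=(7-4i)/13$ and $p_0=1+c_0$. For large $t_0$, induction gives $V_t\le C/t_0$ for all $t$. Thus $|z_t|$ stays close to $1$ forever.

**Part (ii).** Let $v_1,\dots,v_{24}$ be the 24th roots of unity, viewed in $\mathbb R^2$. Define $(Uz)_j=\langle z,v_j\rangle$, and let $P$ be a linear left inverse of $U$.

Since $0.99\cos(\pi/24)>0.98$, the closed disc of radius $0.98$ lies in the interior of $0.99\,\mathrm{conv}\{v_j\}$. For $\xi$ in this disc we can choose smooth positive weights $W(\xi)\in\mathbb R^{24}$ with sum $0.99$ and $U^\top W(\xi)=\xi$. For example, take weights proportional to $e^{\langle\vartheta,v_j\rangle}$, and use that the mean map of this exponential family is a diffeomorphism onto the interior of the polygon. Define

$$\widetilde T_j(\theta)=\langle T(P\theta),v_j\rangle+W\big(DT(P\theta)^\top v_j\big)^\top(\theta-UP\theta).$$

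At $\theta=Uz$, the gradient of $\widetilde T_j$ is $W(DT(z)^\top v_j)$. Hence

$$\widetilde T(Uz)=UT(z),\qquad D\widetilde T(Uz)\,U=U\,DT(z). \tag{12}$$

On a sufficiently thin convex neighborhood $\Omega$ of $\{Uz:|z|\le2\}$, all these gradients are nonnegative with sum at most $0.995$. Put $N(\xi)=0.995\max_j(\xi_j)_+$. Then

$$\widetilde T_j(\theta)-\widetilde T_j(\theta')\le N(\theta-\theta')\qquad\text{on }\Omega .$$

Replace $\widetilde T_j(\theta)$ by $\inf_{\theta'\in\Omega}\{\widetilde T_j(\theta')+N(\theta-\theta')\}$. This leaves it unchanged on $\Omega$. Since $N$ is subadditive, the inequality now holds on all of $\mathbb R^{24}$. So $\widetilde T$ is an order-preserving contraction with fixed point $0$.

Let $L_0$ be the real-linear map $\xi\mapsto-c_0\bar\xi$, whose Euclidean norm is below $0.98$. Let $Q_0$ have rows $W(L_0^\top v_j)^\top$, so that $Q_0U=UL_0$. Initialize with $a_0=t_0Up_0$ and $b_0=t_0(I-Q_0)$.

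By (12) and induction, $b_t=(t+t_0)(I-Q_t)$ with $Q_t$ as claimed, and $\theta_t=Uz_t$ for the iterates $z_t$ of part (i). ∎

## C Proof of Theorem 7

Here $\mathcal K\subset\{(a,b):0\le a\le b,\ \gamma\le b\le1\}$ and $h(\theta)=\max_{\mathcal K}(a-\theta b)$. The main step is deterministic.

**Lemma 10.** *Let $(a'_t,b'_t)\in\mathcal K$ have partial sums $(P_t,Q_t)$, and let $\theta_t\in[0,1]$. Suppose that, for all $t\le n$,*

$$a'_t-\theta_{t-1}b'_t\ge h(\theta_{t-1})-e_t,\qquad|P_t-\theta_tQ_t|\le S,$$

*where $e_t\ge0$ and $\sum_{t\le n} e_t\le E$. Then*

$$0\le\theta^*Q_n-P_n\le(4S+4+6E)/\gamma-S .$$

*Proof.* The lower bound follows from Proposition 1. For the upper bound, we may assume $E>0$. Put $W=S+1+2E$ and

$$\sigma_t=\frac{P_t-W}{Q_t},\qquad\Phi_t=Q_th(\sigma_t)=\max_{(a,b)\in\mathcal K}\{aQ_t-b(P_t-W)\}.$$

On $\mathcal K$ we have $a\le\theta^*b$, with equality for some pair. Therefore

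$$\gamma(\theta^*Q_t-P_t+W)\le\Phi_t\le\theta^*Q_t-P_t+W. \tag{13}$$

Let $s$ be the largest index in $\{0,\dots,n-1\}$ such that $s=0$ or $\theta_s>\theta^*$. Then $\theta^*Q_s-P_s\le S$, and (13) gives $\Phi_{s+1}\le S+1+W$.

Now take $s+2\le t\le n$ and write $\theta=\theta_{t-1}$. Then $\theta\le\theta^*$, and

$$Q_t(\theta-\sigma_t)=\theta Q_t-P_t+W\ge W-S-1=2E .$$

In particular, $0\le h(\theta)\le h(\sigma_t)$.

Let $(a,b)$ attain the maximum defining $\Phi_t$. Adding the inequalities

$$a'_t-\sigma_tb'_t\le a-\sigma_tb,\qquad a-\theta b\le a'_t-\theta b'_t+e_t$$

gives $(\theta-\sigma_t)(b'_t-b)\le e_t$. Using the same pair as a candidate in $\Phi_{t-1}$, we obtain

$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le ab'_t-ba'_t=b'_t(a-\theta b)-b(a'_t-\theta b'_t)\\&\le h(\theta)(b'_t-b)+e_t\\&\le\frac{h(\sigma_t)\,e_t}{\theta-\sigma_t}+e_t\le\frac{e_t\Phi_t}{2E}+e_t .\end{aligned}$$

Let $\Phi^{\max}=\max_{s<t\le n}\Phi_t$. Summing gives $\Phi^{\max}\le S+1+W+E+\Phi^{\max}/2$. Hence $\Phi^{\max}\le4S+4+6E$, and (13) completes the proof. ∎

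Apply the lemma with $(a'_t,b'_t)=(a(f_t),b(f_t))$, $e_t=\mathbf E[\varepsilon_t\mid\mathcal F_{t-1}]$ and $E=\sum e_t$. Since $a_t=\theta_tb_t$, we may take

$$S=\max_{t\le n}|a_t-P_t|+\max_{t\le n}|b_t-Q_t|.$$

Then both $|\theta_n-\theta^*|$ and the mixture's regret $\theta^*-P_n/Q_n$ are at most

$$\frac{4S+4+6E}{\gamma Q_n}. \tag{14}$$

If $\gamma n<1$, the theorem is trivial. Otherwise put $\lambda=(\gamma n)^{-1/2}\le1$. Each of the four martingales $\pm(a_t-P_t)$ and $\pm(b_t-Q_t)$ has increments in $[-1,1]$ with conditional variance at most $b'_t$. For each such $M$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ makes $\exp(\lambda M_t-\lambda^2Q_t)$ a supermartingale.

Integrating Ville's inequality gives $\mathbf E\sup_{t\ge0}(M_t-\lambda Q_t)\le1/\lambda$. Since $Q_n\ge\gamma n$,

$$\mathbf E[S/Q_n]\le2\lambda+\frac4{\lambda\gamma n}=\frac6{\sqrt{\gamma n}}.$$

Taking expectations in (14) proves the theorem. ∎

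## D Proof of Theorem 8

Write $D(g)=\int(\sqrt g-\sqrt\eta)^2d\mu$.

**Lemma 11.** *Let $0<\rho\le1/12$ and $1-4\rho\le\sqrt{\tau/\tau^*}\le1-\rho$. Put $f=[\![g\ge\tau]\!]$, $\lambda=(1-12\rho)\tau^*$ and $r=yf(x)-\lambda(y+f(x))$. Then $\mathbf Ee^{-\rho r}\le e^{D(g)}$.*

*Proof.* Let $\nu=(1-5\rho)^2\tau^*$ and $w=\rho\sqrt{\tau^*}$, so that $\sqrt\nu+w\le\sqrt\tau\le\sqrt{\tau^*}-w$. By (2), $\nu\pi_1\le\int(\eta-\tau^*)_+\,d\mu$. Hence

$$\nu b(f)-a(f)\le\int\big[(\eta-\tau^*)_+-(\eta-\nu)f\big]\,d\mu .$$

Put $z=|\sqrt g-\sqrt\eta|$, and note that $z-w\le z^2/(4w)$. The integrand is positive in only two cases.

- If $f=1$ and $\eta<\nu$, it equals $\nu-\eta\le2\sqrt{\tau^*}(z-w)\le z^2/(2\rho)$.
- If $f=0$ and $\eta>\tau^*$, it equals $\eta-\tau^*\le(z-w)^2+2\sqrt{\tau^*}(z-w)\le z^2/\rho$.

Thus $\nu b(f)-a(f)\le D(g)/\rho$.

Next, $r^2\le|r|\le yf+\lambda(y+f)$, and $(1+\rho)\lambda\le(1-11\rho)\tau^*\le(1-\rho)\nu$. Therefore

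$$\mathbf Ee^{-\rho r}\le1-\rho(1-\rho)a(f)+\rho(1+\rho)\lambda b(f)\le1+D(g).\qquad∎$$

**The good event.** Let $\ell_t$ be the excess log loss in round $t$. Then

$$\mathbf E[e^{-\ell_t/2}\mid\mathcal F_{t-1}]=\int\Big(\sqrt{\eta g_{t-1}}+\sqrt{(1-\eta)(1-g_{t-1})}\Big)d\mu\le e^{-D(g_{t-1})/2}.$$

By Ville's inequality, with probability at least $1-\delta/2$,

$$\sum_{t\le n}D(g_{t-1})\le R+2\ln(2/\delta).$$

Define $v_t=\sqrt{\tau^*b_t}$ and $Z_t=v_t-\sqrt{a_t}$. Since $\tau^*\le1/2$, both increase by at most $1$ per round. By (5),

$$1-\sqrt{\tau_t/\tau^*}=(Z_t-20L)/v_t. \tag{15}$$

Fix $s<n$. On the event $v_s\ge21L$, put $\rho=L/(2v_s)\le1/42$, which is $\mathcal F_s$-measurable. By Lemma 11,

$$\exp\sum_{i=s+1}^t\big(-\rho r_i-D(g_{i-1})\big)$$

is a supermartingale when stopped at the first $t\ge s$ at which (15) lies outside $[\rho,4\rho]$. Apply Ville's inequality at level $\delta/(2n)$ and take a union bound over $s$. With total probability at least $1-\delta$, for every such $s$ and every $t\le n$ from $s$ up to that stopping time,

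$$a_t-a_s\ge(1-12\rho)(v_t^2-v_s^2)-3\Lambda/\rho. \tag{16}$$

Here $3\Lambda/\rho=3Lv_s/8<Lv_s/2$. Note also that $L\ge2$.

**No upcrossing.** We show that $Z_t\le22L$ for all $t\le n$ on this event. Suppose that $t$ is the first time with $Z_t>22L$. Let $s$ be the smallest index such that $Z_i\ge21L$ for all $i\in[s,t]$. Since $Z_0=0$, we have $Z_s<21L+1$, and so $s<t$. Also $v_s\ge Z_s\ge21L$.

Let $t'$ be the earlier of $t$ and the first time at which $v_i\ge2v_s$. For $s\le i<t'$, the quantity (15) lies in $[\rho,4\rho]$. Thus (16) holds at $t'$.

Denote values at $s$ by $v,Z,a$ and values at $t'$ by $v',Z',a'$. We have the identity

$$(v'^2-v^2)-(a'-a)=(v'-v)(Z+Z')+(Z'-Z)(\sqrt a+\sqrt{a'}).$$

Moreover, $v+v'\le3v+1\le10v/3$, so $12\rho(v+v')\le20L\le(Z+Z')/2$. Inequality (16) therefore implies

$$\tfrac12(v'-v)(Z+Z')+(Z'-Z)(\sqrt a+\sqrt{a'})<Lv/2. \tag{17}$$

- If $t'=t$, then $v'-v\ge Z'-Z\ge L-1\ge L/2$. The left side of (17) is at least $(L/4)(v+v')\ge Lv/2$.
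- If $t'<t$, then $v'-v\ge v$ and $Z'-Z\ge-1$. The left side is at least $21Lv-4v$.

Both cases contradict (17). Consequently $\sqrt{\tau^*}-\sqrt{a_t/b_t}\le22L/\sqrt{b_t}$, and

$$F^*-F_{(t)}\le4\sqrt{\tau^*}\cdot\frac{22L}{\sqrt{b_t}}\le250\sqrt{F^*\Lambda/b_t}.\qquad∎$$

## E Proof of Theorem 9

Put $\tau=F/2$ and $\xi=\frac14\sqrt{m/(n\pi F)}\le\frac14$. The instance space has three parts.

- There are $m$ pairs of points, each point of mass $\pi/(2m)$. In each pair, one point has posterior $\tau(1+\xi)$ and the other $\tau(1-\xi)$. The $2^m$ orientations form the class.
- One point has posterior $1$ and mass $w=\tau\pi(1-\xi/2)/(1-\tau)\le\pi/3$.
- A point $x_0$ has the remaining mass, which is at least $1/2$. Its posterior is chosen to make $\pi_1=\pi$, and lies in $[0,2\pi]\subset[0,\tau/2]$.

By (2), $h(\tau)=0$, so $F^*=F$. Draw the orientations uniformly at random.

Flipping one pair changes the law of the sample by Kullback–Leibler divergence at most $n(\pi/m)\cdot16\tau\xi^2=1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

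Let $e_t$ be the fraction of the $2m$ paired points on which the algorithm's rule in round $t$ differs from $[\![\eta>\tau]\!]$. The two-point testing bound gives $\mathbf Ee_t\ge1/4$. Hence $n^{-1}\sum_{t\le n} e_t\ge1/8$ with probability at least $1/7$.

Put $\lambda=\tau(1-\xi/48)$ and $\Gamma=n\pi\tau\xi$. Write

$$\lambda b_n-a_n=X+X_0,\qquad X_0=\sum_{t\le n:\,x_t=x_0}\widehat y_t(\lambda-y_t).$$

Then $X$ is the corresponding sum for the rules $f'_t$ obtained by changing the prediction at $x_0$ to $0$. These satisfy $b(f'_t)\le3\pi$ and $\tau b(f'_t)-a(f'_t)\ge\pi\tau\xi e_t$. The conditional mean of the $t$-th increment of $X$ is thus at least $\pi\tau\xi(e_t-1/16)$. With probability at least $1/7$, these means sum to at least $\Gamma/16$.

Each increment of $X$ has conditional second moment at most $a(f'_t)+\lambda b(f'_t)\le6\pi\tau$. By Chebyshev's inequality, its martingale part is at most $-\Gamma/32$ with probability $O(1/(n\pi\tau\xi^2))=O(1/m)$.

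Since $(e-1)\eta(x_0)\le\lambda$, we also have $\mathbf Ee^{-X_0}\le1$. Therefore $\mathbf P(X_0\le-\Gamma/32)\le e^{-\Gamma/32}$, where $\Gamma\ge m/32$.

For $m\ge m_0$, it follows that $\lambda b_n-a_n>0$ with probability at least $1/8$. On this event,

$$F^*-F_{(n)}>\frac{F\xi}{48}=\frac1{192}\sqrt{\frac{Fm}{n\pi}}.$$

The probability bound holds on average over the orientations, and hence for at least one of them. ∎
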